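# Dually Flat, Approximately Monotone Divergences of Probability Distributions Are of Three Types: KL, Dual KL, and Hellinger

Claude

*Autonomous unpublished manuscript*

***Abstract*—Information monotonicity and dual flatness characterize the Kullback–Leibler (KL) divergence and the α-divergences through exact functional equations. This paper determines what remains when data processing may increase a divergence by an arbitrary fixed factor. Let a smooth Bregman divergence be given on every probability simplex, in any coordinates whose primal and dual ranges are convex. Suppose that no Markov map between finite alphabets increases it by more than a fixed factor. We prove that it is within constant factors, independent of the alphabet, of the KL-divergence, its dual, or the squared Hellinger distance. All three cases occur. Decomposability, additivity, and joint convexity are not assumed. For positive measures on a fixed finite set, we prove that an f-divergence is within constant factors of such a Bregman divergence exactly when it is within constant factors of an α-divergence. For $|\alpha|\ge1$, the best factor with which the α-divergence of probability distributions on $n$ letters can be flattened is $n^{(|\alpha|-1)/2}$.**

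***Index Terms*—α-divergence, Bregman divergence, dually flat structure, f-divergence, Hellinger distance, information monotonicity, stability.**

## I. Introduction

Two properties are commonly asked of a divergence. Information monotonicity makes it a measure of statistical distinguishability. Dual flatness, which means that it is a Bregman divergence in suitable coordinates, supplies centroids, projections, and a Pythagorean theorem.

The two properties are rarely compatible. Following the axiomatic work of Csiszár [2], Amari [1] proved that the α-divergences are the only f-divergences of positive measures that are decomposable Bregman divergences. For probability distributions only the KL-divergence and its dual remain, in agreement with Chentsov's theorem on invariant geometry [3], [4]. Jiao *et al.* [5] removed decomposability when the probabilities themselves are the flat coordinates. Other characterizations use additivity or tensorization [6], [7].

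These theorems depend on exact identities. In many applications, including approximate clustering [8], a divergence may be replaced by any other within a constant factor of it. The exact theorems therefore leave open whether the conflict between the two properties is substantial. A loss of a factor of ten, or of a million, might permit many new flat geometries.

This paper answers the question. Let $\mathcal P_n$ be the set of positive probability distributions on $n\ge2$ letters, and let a flat divergence $D$ be given on each $\mathcal P_n$. Here "flat" includes smoothness and convexity of the ranges of both affine coordinate systems. The coordinates are otherwise arbitrary, and may be unrelated for different $n$. We assume that one constant $C$ satisfies

$$D[Tp:Tq]\le C\,D[p:q] \tag{1}$$

for all Markov maps $T$ between finite alphabets. Our main result, Theorem 1, is that $D$ is within constant factors of the KL-divergence, its dual, or the squared Hellinger distance, uniformly in $n$. The last type is absent from the exact theory and appears with $C=4$. No value of $C$ produces a fourth type.

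We also treat the space $\mathcal M_n$ of positive measures on $n$ letters. Theorem 2 shows that the uniqueness theorem of [1] survives arbitrary constant factors, for each fixed $n$ and without decomposability of the Bregman divergence. Theorem 3 gives the exact cost of flattening an α-divergence with $|\alpha|\ge1$ in $\mathcal P_n$.

Condition (1) yields no functional equation and gives no direct control of the affine connections. We work instead with martingales of centroids, an idea used by Eskenazis, Mendel, and Naor [9] to prove metric cotype inequalities. In our setting a centroid is known only roughly. We therefore hide a given pair of distributions in one random coordinate of a large product space, from which it can be recovered with arbitrary precision.

## II. Approximate Information Monotonicity

### A. f-Divergence and α-Divergence

Let $f$ be convex on $(0,\infty)$, with $f(1)=0$ and $f(u)>0$ for $u\ne1$. The f-divergence of $\mu,\nu\in\mathcal M_n$ is $D_f[\mu:\nu]=\sum\mu_if(\nu_i/\mu_i)$. The α-divergence is

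$$D_\alpha[\mu:\nu]=\sum_i\frac{\mu_i^\lambda\nu_i^{1-\lambda}-\lambda\mu_i-(1-\lambda)\nu_i}{\lambda(\lambda-1)},\qquad\lambda=\frac{1-\alpha}2, \tag{2}$$

with limits taken at $\alpha=\pm1$. In $\mathcal P_n$, we write

$$\mathrm{KL}[p:q]=\sum p_i\log\frac{p_i}{q_i},\qquad H^2(p,q)=\sum(\sqrt{p_i}-\sqrt{q_i})^2 .$$

Thus $\mathrm{KL}=D_{-1}$ and $2H^2=D_0$. We use the standard facts that $H^2\le\mathrm{KL}$, that $H^2$ is subadditive over products, and that the variation distance $V(p,q)=\frac12\|p-q\|_1$ is at most $H(p,q)$.

The notation $A\lesssim B$ means $A\le cB$ for a constant $c$, and $A\asymp B$ means that both $A\lesssim B$ and $B\lesssim A$ hold. Constants may depend on the divergence under study. Through Section V they are independent of the alphabet, unless written $C_n$.

### B. Degradation

A Markov map is a stochastic matrix that sends $\mathcal P_n$ into some $\mathcal P_{n'}$. A family of divergences is *approximately monotone* when (1) holds. We call $(Tp,Tq)$ a *degradation* of $(p,q)$.

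We use Blackwell's theorem for dichotomies [10] in the following form. Suppose that, for every set $U=\{i:p_i/q_i>c\}$, some randomized test accepts with probability at least $p(U)$ under $P$ and at most $q(U)$ under $Q$. Then $(p,q)$ is a degradation of $(P,Q)$.

We also need an elementary fact.

**(B)** If $\max_i p_i/q_i<1/y$, then $(p,q)$ is a degradation of $((x,1-x),(y,1-y))$ for all $x<1$ close enough to $1$.

The columns of the required matrix are $\{(1-y)p-(1-x)q\}/(x-y)$ and $(xq-yp)/(x-y)$.

### C. Marginals of a Bounded Density

Let $\pi=\bigotimes_k\pi_k$ be a product distribution of letters $\xi_k$. Let $\mu$ be a measure with $0\le\mu\le R\pi$ and total mass $|\mu|$. For each letter $z$,

$$\sum_k\bigl\{\mu(\xi_k=z)-|\mu|\,\pi_k(z)\bigr\}^2\le R^2. \tag{3}$$

This is Bessel's inequality for $d\mu/d\pi$, since the functions $1\{\xi_k=z\}-\pi_k(z)$ are orthogonal in $L^2(\pi)$ and have norm at most one.

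## III. Flat Divergence

### A. Definition and Identities

A divergence on $\mathcal P_n$ or $\mathcal M_n$ is *flat* when

$$D[p:q]=\psi(\theta(p))-\psi(\theta(q))-\eta(q)\cdot\{\theta(p)-\theta(q)\}. \tag{4}$$

Here $\theta$ is a diffeomorphism onto an open convex subset of a Euclidean space, $\psi$ is smooth with positive definite Hessian, and $\eta=\nabla\psi\circ\theta$ has convex range. The two convexity conditions say that any two points are joined by a geodesic of each kind. By Legendre duality, the dual divergence $D[q:p]$ is flat with $\theta$ and $\eta$ exchanged.

Put $J(p,q)=D[p:q]+D[q:p]$. From (4),

$$\{\theta(p)-\theta(p')\}\cdot\{\eta(q)-\eta(q')\}=D[p:q']+D[p':q]-D[p:q]-D[p':q']. \tag{5}$$

In particular, $J(p,q)=\{\theta(p)-\theta(q)\}\cdot\{\eta(p)-\eta(q)\}$.

The *centroid* of a random point $P$ with finitely many values is $\bar P=\theta^{-1}(E\theta(P))$. It satisfies [11]

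$$E\,D[P:q]=E\,D[P:\bar P]+D[\bar P:q]. \tag{6}$$

If $\theta(P_0),\dots,\theta(P_L)$ is a martingale, the linear terms in (4) have mean zero. Hence

$$\sum_{j<L}E\,D[P_{j+1}:P_j]=E\,D[P_L:P_0]. \tag{7}$$

Let $g$ be the Riemannian metric given by the Hessian of $\psi$. Let $\gamma_t$ be the θ-segment with $\gamma_0=q$ and $\gamma_1=p$, and put $G(t)=g(\dot\gamma_t,\dot\gamma_t)$. Taylor's formula gives

$$D[p:q]=\int_0^1(1-t)G\,dt,\quad D[q:p]=\int_0^1tG\,dt,\quad J(\gamma_s,\gamma_t)=(t-s)\int_s^tG. \tag{8}$$

### B. Binary Divergence

Write $d(x,y)=D[(x,1-x):(y,1-y)]$. In $\mathcal P_2$ the coordinates $\theta,\eta$ may be taken to be increasing functions $a(x),b(x)$. Then

$$d(x,y)=\int_y^x\{a(x)-a(u)\}\,db(u),\qquad J(x,y)=\{a(x)-a(y)\}\{b(x)-b(y)\}. \tag{9}$$

Thus $d(x,y)$ increases when either argument moves away from the other. By this and compactness, $d$ has a positive lower bound on $|x-y|\ge\kappa$ for each $\kappa>0$.

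Under (1), every proper nonempty event $U$ satisfies

$$d(p(U),q(U))\le C\,D[p:q]. \tag{10}$$

It follows that a small value of $D$ forces a small value of $V$, uniformly in the alphabet.

### C. A Flat Divergence of Hellinger Type

The KL-divergence and its dual are flat and satisfy (1) with $C=1$. Stereographic projection gives a third example.

Put $u=n^{-1/2}(1,\dots,1)$ and $c(p)=u\cdot\sqrt p\in(0,1]$, and define

$$\theta(p)=\frac{\sqrt p-c(p)u}{1+c(p)}\in u^\perp .$$

The inverse is $\sqrt p=\{2\theta+(1-|\theta|^2)u\}/(1+|\theta|^2)$. The range is therefore described by the inequalities $2\theta_i+(1-|\theta|^2)/\sqrt n>0$. It is an intersection of balls and is convex. The potential $\psi=|\theta|^2$ gives the flat divergence

$$D[p:q]=|\theta(p)-\theta(q)|^2=\frac{H^2(p,q)}{\{1+c(p)\}\{1+c(q)\}}. \tag{11}$$

It lies between $H^2/4$ and $H^2$, so it satisfies (1) with $C=4$.

## IV. Flatness Combined With Approximate Monotonicity

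In this section and the next, $D$ is flat on every $\mathcal P_n$ and satisfies (1).

### A. Lower Bounds

*Lemma 1:* We have $g_p(v,v)\gtrsim\sum v_i^2/p_i$ and $J\gtrsim H^2$. If $D\lesssim\mathrm{KL}$, then also $D\gtrsim H^2$.

*Proof:* The first part follows Chentsov's argument [3]. By (1), a Markov map increases $g$ by at most the factor $C$. At the uniform distribution on $N$ letters, $g$ is therefore within a factor $C$ of its average over permutations. This average is $c_N$ times the Fisher metric. For even $N$, merging the letters into two equal groups shows that $c_N\gtrsim1$.

A rational $p$ can be split into such a uniform distribution, and splitting preserves the Fisher metric. This proves the bound for rational $p$, and continuity gives it for all $p$. By (8),

$$J(p,q)\gtrsim\int_0^1\Bigl|\frac d{dt}\sqrt{\gamma_t}\Bigr|^2dt\ge H^2(p,q).$$

Now assume $D\lesssim\mathrm{KL}$, and first let $1/3\le p_i/q_i\le3$. Then $J(p,q)\lesssim H^2(p,q)$. The triangle inequality for $H$ and (8) give

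$$H^2(p,q)\lesssim J(q,\gamma_t)+J(\gamma_t,p)\le\frac{D[p:q]}{1-t}+(1-t)J(p,q).$$

For a fixed $t$ close to $1$, the last term is absorbed by the left side. A general pair has the degradation $((3p+q)/4,(p+3q)/4)$. Its ratios lie in $[1/3,3]$, and its value of $H^2$ is comparable to $H^2(p,q)$. ∎

### B. Superadditivity

The next lemma takes the place of decomposability. As long as $D$ is small, it grows at least linearly with the number of samples and with the probability of observing them.

*Lemma 2:* There is $\delta_0>0$ with the following property. Let $p,q\in\mathcal P_n$, let $m,N\ge1$ be integers, and suppose that $\Delta=D[p^{\otimes m}:q^{\otimes m}]\le\delta_0$. Then there are $s,t\in[\frac1{4N},\frac3{4N}]$ such that, in $\mathcal P_{n+1}$,

$$D[(sp,1-s):(tq,1-t)]\le\frac{12C^2\Delta}{Nm}. \tag{12}$$

The proof is given in the Appendix. Take $m=1$ and $n=2$, and use (10). If $3y\le x$ and $d(x,y)\le\delta_0$, we obtain

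$$d\Bigl(\frac x{4N},\frac{3y}{4N}\Bigr)\le\frac{12C^3}N\,d(x,y). \tag{13}$$

The same holds with the two arguments of $d$ exchanged throughout.

### C. Rare Events

*Lemma 3:* For each $R>1$, the ratio $J(x,x/R)/x$ is bounded on $0<x\le1/2$.

*Proof:* Call $I=[xe^{-L},x]\subset(0,1/2]$ a *window* of length $L$. Let $a(I),b(I)$ be the increments of $a,b$ over it, and put $J(I)=a(I)b(I)$.

For $\varepsilon\le1$, the map $x\mapsto\varepsilon x$ is a Markov map of $\mathcal P_2$, so $J(\varepsilon I)\le CJ(I)$. Hence $J$ is bounded on windows of a given length. Moreover, it either tends to zero as these windows approach $0$, or has a positive lower bound on them. Call the length *null* in the first case. Any length below a null length is null. We show that every length is null.

Apply Lemma 2 with $m=1$, $p=(\frac12+\delta,\frac12-\delta)$, and $q=(\frac12,\frac12)$, for a small fixed $\delta>0$. In (10), use the first letter if $s\ge t$ and the second otherwise. As $N\to\infty$, we obtain $x_N,y_N\to0$ with

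$$d(x_N,y_N)\to0,\qquad|\log(x_N/y_N)|\ge2\ell:=\log(1+2\delta).$$

Choose adjacent windows $I,I'$ of length $\ell$ between $x_N$ and $y_N$. Then

$$J(I)J(I')=\{a(I)b(I')\}\{a(I')b(I)\}.$$

Both factors are at most $J(I\cup I')$, which is bounded. By (9), one of them is at most $d(x_N,y_N)$. Thus $\ell$ is null.

Next, suppose that $4L$ is null and $5L$ is not. Take consecutive windows $I_1,\dots,I_7$ of length $L$, approaching $0$. All products $a(I_r)b(I_{r'})$ are bounded, and those with $|r-r'|\le3$ tend to zero. Hence, for each $r=1,2,3$, either $a(I_r)b(I_{r+4})$ or $b(I_r)a(I_{r+4})$ exceeds a fixed $c>0$. Two indices $r<r'$ share an alternative, say the first. Then

$$c^2\le\{a(I_{r'})b(I_{r+4})\}\{a(I_r)b(I_{r'+4})\}.$$

The first factor tends to zero and the second is bounded, a contradiction. Thus every length is null.

Choose $x_0\le1/2$ with $J(x_0,x_0/(3R))\le\delta_0$. Both forms of (13) give the asserted bound at the points $x=x_0/(4N)$. The inequality $J(\varepsilon I)\le CJ(I)$ extends it to all $x\le x_0/4$, and compactness covers the remaining $x$. ∎

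## V. Uniqueness in the Space of Probability Distributions

*Theorem 1:* Let $D$ be flat on $\mathcal P_n$ for every $n\ge2$, and let (1) hold with one constant for all Markov maps. Then exactly one of

$$D[p:q]\asymp H^2(p,q),\qquad D[p:q]\asymp\mathrm{KL}[p:q],\qquad D[p:q]\asymp\mathrm{KL}[q:p]$$

holds, with constants independent of $n$, $p$, and $q$. Each case occurs.

The examples were given in Section III-C. The cases exclude one another by their behavior at the boundary of $\mathcal P_2$. We divide the proof according to whether $d$ is bounded.

### A. Bounded Case

Suppose that $d$ is bounded. By (B), $D$ is bounded. The ranges of $\theta$ and $\eta$ contain balls, so (5) shows that both ranges are bounded for each $n$.

*Step 1: There is $\tau\in(0,1)$ such that $V(P,Q)<\tau$ implies $D[P:Q]\le\delta_0$.*

If $V(P,Q)<\tau$, we can write $P=(1-\tau)r+\tau P'$ and $Q=(1-\tau)r+\tau Q'$ with positive distributions $r,P',Q'$. Applying (B) to $(P',Q')$ shows that $(P,Q)$ is a degradation of a pair in $\mathcal P_3$ whose third coordinates equal $1-\tau$. It therefore suffices to prove that $J(p^k,q^k)\to0$ whenever $p^k,q^k\in\mathcal P_3$ tend to $(0,0,1)$.

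By passing to subsequences, we may assume that $\theta$ and $\eta$ converge along both sequences. Then (5) gives

$$\lim_kJ(p^k,q^k)=\lim_k\lim_lJ(p^l,q^k).$$

Fix $k$, and put $z=q^k_3$. For large $l$ we have $\max_i p^l_i/q^k_i<1/z^2$. By (B),

$$J(p^l,q^k)\le C\{a(1-)-a(z^2)\}\{b(1-)-b(z^2)\}.$$

The right side tends to zero as $k\to\infty$.

*Step 2: $D\asymp H^2$.*

Since $D$ is bounded, we need the upper bound only when $H=H(p,q)>0$ is small. Assume $H\le1/8$ and $28H^2<\tau^2$. Put

$$r=\frac{\min(p,q)}{1-V(p,q)},\qquad p^+=4p-3r,\qquad q^+=4q-3r.$$

Then $p^+\ge4p/7$, $q^+\ge4q/7$, and $p^+-q^+=4(p-q)$. Hence $H^2(p^+,q^+)\le28H^2$.

Let $m$ be the largest integer with $28mH^2<\tau^2$. The $m$th powers of $p^+$ and $q^+$ have variation distance below $\tau$. Step 1 and Lemma 2 with $N=1$ give $s,t\ge1/4$ such that

$$D[(sp^+,1-s):(tq^+,1-t)]\lesssim1/m\lesssim H^2. \tag{14}$$

Let $U=\{i:p_i/q_i>c\}$. As functions of $p_i/q_i$, the ratio $p_i/r_i$ is nondecreasing and $q_i/r_i$ is nonincreasing. Therefore $q(U)\le r(U)\le p(U)$. For the pair in (14), consider the test that accepts on $U$, and accepts the extra letter with probability $r(U)$. Its acceptance probabilities are

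$$r(U)+4s\{p(U)-r(U)\}\ge p(U),\qquad r(U)+4t\{q(U)-r(U)\}\le q(U).$$

By Blackwell's theorem, $(p,q)$ is a degradation of that pair. Thus $D\lesssim H^2$, and Lemma 1 gives the reverse bound.

### B. Unbounded Case

Suppose that $d$ is unbounded. By (9), one of $a,b$ is unbounded. After replacing $D$ by its dual and exchanging the two letters if necessary, we may assume $b(0+)=-\infty$. We prove that $D\asymp\mathrm{KL}$. For $y\le1/2$, put $B(y)=1+b(1/2)-b(y)$.

*Step 1: The coordinate $a$ is bounded.*

Fix an integer $N\ge48C^3$, and put $R=4N$. For small $x$, put $x_1=x/R$ and $x_2=x/R^2$. Since $b(0+)=-\infty$, there is $y<x$ with $d(x,y)=\delta_0$. Lemma 3 gives $d(x,x_2)\le\delta_0/4$, so $y<x_2$. By (13),

$$d(x_1,y)\le d(x_1,3y/R)\le\delta_0/4 .$$

Put $\beta=b(x_2)-b(y)$. Formula (9) gives

$$\delta_0\le d(x,x_2)+\{a(x)-a(x_1)\}\beta+d(x_1,y),\qquad\{a(x_1)-a(x_2)\}\beta\le d(x_1,y).$$

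Hence $a(x_1)-a(x_2)\le\frac12\{a(x)-a(x_1)\}$ for all small $x$. Summing, we find that $a(0+)$ is finite. We normalize it to zero, and then $a(x)\le2\{a(x)-a(x/R)\}$. By Lemma 3,

$$a(x)\{b(x)-b(x/R)\}\lesssim x\qquad\text{for small }x. \tag{15}$$

Summing (15) over a geometric sequence gives $\int_0^{1/2}a\,db<\infty$. Consequently,

$$\lim_{y\to0}d(x,y)/B(y)=a(x), \tag{16}$$

and $d(x,1/2)$ is bounded as $x\to0$. By (1) for the exchange of letters, it is also bounded as $x\to1$. Formula (9) then shows that $a(1-)<\infty$, and that $d(x,y)\lesssim B(y)$ for $y\le1/2\le x$. By (B),

$$D[p:q]\lesssim B(y)\qquad\text{if }y\le1/2\text{ and }\max_ip_i/q_i<1/y. \tag{17}$$

*Step 2: Comparison of centroids with mixtures.*

Let $P$ be a random point of $\mathcal P_n$ with finitely many values. Let $q$ have $i$th coordinate $y$, with its other coordinates proportional to those of $\bar P$. Then $D[\bar P:q]\le Cd(\bar P_i,y)$, while $d(P_i,y)\le CD[P:q]$. Divide (6) by $B(y)$ and let $y\to0$. By (16),

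$$a(\bar P_i)\ge C^{-2}E\,a(P_i). \tag{18}$$

We next prove a reverse bound for points near the vertices. Fix $n$. Let $q^{i,y}$ have $i$th coordinate $y$ and all other coordinates equal. For small $y$, (17) gives $D[p:q^{i,y}]\lesssim B(y)$ for every $p$.

By (17), $D[p:q]$ is also bounded when $q$ stays in a compact set. Equations (4) and (5) therefore show that $\theta$ and $\psi\circ\theta$ are bounded on $\mathcal P_n$, and that $|\eta(q^{i,y})|\le C_nB(y)$. Thus

$$\bigl|D[p:q^{i,y}]-D[p':q^{i,y}]\bigr|\le C_n\{1+B(y)|\theta(p)-\theta(p')|\}. \tag{19}$$

For each $j$, choose a sequence tending to the $j$th vertex along which $\theta$ converges, say to $\theta^j$. If $j\ne i$, then (17) bounds $D[p':q^{i,y}]$ eventually along this sequence, by a constant independent of $y$. Hence (19) gives

$$D[p:q^{i,y}]\le C_n\{1+B(y)|\theta(p)-\theta^j|\},\qquad j\ne i.$$

Given $\varepsilon>0$, we can therefore choose $v^1,\dots,v^n\in\mathcal P_n$ with $v^j_j\ge1/2$ and

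$$\limsup_{y\to0}D[v^j:q^{i,y}]/B(y)\le\varepsilon\qquad(i\ne j).$$

For a probability vector $w$, with zeros allowed, let $F(w)$ be the centroid of these points with weights $w$. By (6) and (10),

$$d(F(w)_i,y)\le C\sum_jw_jD[v^j:q^{i,y}].$$

Divide by $B(y)$ and let $y\to0$. Together with (18), this gives

$$w_i\lesssim a(F(w)_i)\lesssim w_i+\varepsilon,$$

with constants independent of $n$ and $\varepsilon$.

Take $w$ uniform and $\varepsilon=1/n$. Some coordinate of $F(w)$ is at least $1/n$, and some coordinate is at most $1/n$. Hence $a(1/n)\asymp1/n$ for all $n$. Since $a$ is increasing and bounded, $a(x)\asymp x$. We conclude that

$$\bar P_i\gtrsim EP_i,\qquad w_i\lesssim F(w)_i\lesssim w_i+\varepsilon. \tag{20}$$

Moreover, (15) now gives $B(y)\lesssim\log(1/y)$. Thus (17) becomes

$$D[p:q]\lesssim1+\log\max_ip_i/q_i. \tag{21}$$

*Step 3: $D\lesssim\mathrm{KL}$.*

Fix $p\ne q$. For small $\omega>0$, the distribution $p^-=(q-\omega p)/(1-\omega)$ is positive. Let $Z_1,\dots,Z_K$ be independent, each equal to $p$ with probability $\omega$ and to $p^-$ otherwise. Put

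$$I=E\,\mathrm{KL}[Z_1:q]=\omega\,\mathrm{KL}[p:q]+O(\omega^2).$$

Start from $w^0=q^{\otimes K}$. Visit the coordinates in a uniformly random order, replacing the $k$th factor by $Z_k$ when it is visited. This gives a martingale $w^0,\dots,w^K$ of product distributions. Use the map $F$ for the alphabet of size $n^K$, with $\varepsilon$ below every entry of every possible $w^j$. Since $\theta(F(w))$ is affine in $w$, (7) applies to the points $F(w^j)$.

We first bound the right side of (7). By (20) and (21), every probability vector $w$ satisfies

$$D[F(w):F(w^0)]\lesssim1+\log\max(w/w^0).$$

The left side is convex in $w$. Split $w^K$ into its conditional distributions on $U=\{\log(w^K/w^0)\le2KI\}$ and on $U^c$. Using $-u\log u\le1$, we obtain

$$D[F(w^K):F(w^0)]\lesssim1+KI+w^K(U^c)\,K\log(1/\min_iq_i).$$

The law of large numbers gives $E\,w^K(U^c)\to0$. Hence, as $K\to\infty$,

$$E\,D[F(w^K):F(w^0)]\lesssim KI+o(K). \tag{22}$$

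Now let $K/3\le j\le2K/3$, and let $k$ be the coordinate changed between $w^j$ and $w^{j+1}$. Given $w^j$, it is uniform among the unvisited coordinates. Given $w^{j+1}$, it is uniform among the visited ones. By (20), the densities $F(w^j)/w^j$ and $F(w^{j+1})/w^{j+1}$ are bounded independently of $K$.

By (3), the $k$th marginals of $F(w^j)$ and $F(w^{j+1})$ therefore differ from $q$ and $Z_k$, respectively, by $O(1/K)$ in mean square. Taking this marginal is a Markov map, and $Z_k=p$ with probability $\omega$. Continuity of $D$ on $\mathcal P_n$ gives, uniformly in these $j$,

$$E\,D[F(w^{j+1}):F(w^j)]\ge C^{-1}\omega D[p:q]-o(1).$$

Sum over $j$ and compare with (22). Letting $K\to\infty$ gives $\omega D[p:q]\lesssim I$. Dividing by $\omega$ and letting $\omega\to0$ proves the step.

*Step 4: $D\gtrsim\mathrm{KL}$.*

Let $\gamma$ be the θ-segment from $q$ to $p$. By (20), its coordinates satisfy $\gamma_{t,i}\ge ctp_i$ for a constant $c\in(0,1]$. Put $u_i(t)=\sqrt{\gamma_{t,i}}-\sqrt{q_i}$. Then $u_i(0)=0$, and $u_i(t)^2\ge ctp_i/4$ when $t\ge4q_i/(cp_i)$. By (8), Lemma 1, and Hardy's inequality,

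$$D[p:q]\gtrsim\sum_i\int_0^{1/2}\dot u_i^2\,dt\ge\frac14\sum_i\int_0^{1/2}\frac{u_i^2}{t^2}\,dt\gtrsim\sum_ip_i\log_+\frac{cp_i}{8q_i}.$$

Step 3 and Lemma 1 also give $D\gtrsim H^2$. Finally,

$$x\log\frac xy-x+y\lesssim(\sqrt x-\sqrt y)^2+x\log_+\frac{cx}{8y},$$

as one sees by separating the cases $x/y\le(8/c)^2$ and $x/y>(8/c)^2$. Summing over the letters gives $\mathrm{KL}\lesssim D$. This proves Theorem 1. ∎

*Corollary 1:* An information monotone divergence is within constant factors of flat divergences, uniformly over all $\mathcal P_n$, if and only if it is uniformly within constant factors of $H^2$, KL, or the dual of KL.

Indeed, any such family of flat divergences satisfies (1). For example, the Jensen–Shannon divergence, being comparable to $H^2$, has a uniform flat substitute. The Jeffreys divergence, the $\chi^2$-divergence, and the Rényi divergences of positive order other than one have none.

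## VI. Uniqueness of the α-Divergence up to Constant Factors

In this section the alphabet is fixed, and constants may depend on it.

*Lemma 4:* Let $D$ be flat, let $c_k>0$ tend to zero, and suppose that $c_kD[\mu^0:\nu^k]\asymp1$ for one point $\mu^0$. Along any nonprincipal ultrafilter, $c_kD[\mu:\nu^k]$ converges to a finite positive function that is affine in $\theta(\mu)$.

*Proof:* By (4), $c_kD[\mu:\nu^k]$ is the sum of $c_k\psi(\theta(\mu))$ and an affine function of $\theta(\mu)$. These affine functions are bounded at $\theta(\mu^0)$ and bounded below on a ball around it, so their slopes are bounded. Their limit is nonnegative on the open range of $\theta$ and positive at one point. It is therefore positive throughout that range. ∎

### A. Positive Measures

*Theorem 2:* Fix $n\ge1$. There is a flat divergence $D\asymp D_f$ on $\mathcal M_n$ if and only if $D_f\asymp D_\alpha$ for some $\alpha$. The parameter can be chosen with $\alpha=0$ or $|\alpha|\ge1$, and is then unique.

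*Proof:* Each $D_\alpha$ is flat on $\mathcal M_n$ [1], the coordinate ranges being products of intervals. The behavior of (2) at extreme ratios shows that $D_\alpha\asymp D_0$ for $|\alpha|<1$, and that no other two of these divergences are comparable.

Conversely, let $D\asymp D_f$ be flat, and put $e(x,y)=xf(y/x)$. We use only the following properties: $e$ is continuous, homogeneous of degree one, and positive off the diagonal, and $e(1,y)$ and $e(y,1)$ are nonincreasing on $(0,1]$.

Since $g$ is positive definite, $e(1,y)\asymp(1-y)^2$ near $y=1$. Hence $e(x,y)\asymp(\sqrt x-\sqrt y)^2$ on each compact range of ratios. If $e(1,y)$ and $e(y,1)$ are both bounded as $y\to0$, this holds everywhere and $\alpha=0$. Otherwise, by duality, we may assume $e(1,y)\to\infty$.

Along a fixed nonprincipal ultrafilter, put $h(x)=\lim_ke(x,1/k)/e(1,1/k)$. Then $h(1)=1$, and the properties of $e$ give $h(ux)\le uh(x)$ for $u\le1$.

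Write $\mathbf 1=(1,\dots,1)$. Apply Lemma 4 with $\mu^0=t\mathbf1$ and $c_k=1/\{te(1,1/k)\}$, where $\nu^k$ has $i$th coordinate $t/k$ and all others equal to $t$. We obtain positive functions $A_{i,t}$, affine in $\theta$, with

$$A_{i,t}(\mu)\asymp h(\mu_i/t) \tag{23}$$

uniformly in $t>0$. In particular, $0<h<\infty$.

Let $\varepsilon<x<t$. On the θ-segment from $\varepsilon\mathbf1$ to $t\mathbf1$, choose a parameter $s$ at which the first coordinate is $x$. Evaluating $A_{1,1}$ and $A_{1,t}$ there gives

$$h(x)\asymp(1-s)h(\varepsilon)+sh(t),\qquad h(x/t)\asymp(1-s)h(\varepsilon/t)+s .$$

Letting $\varepsilon\to0$ yields $h(tu)\asymp h(t)h(u)$ for $u<1$. Taking $t=1/u$ gives $h(u)h(1/u)\asymp1$, so the relation holds for all $u>0$.

Hyers' theorem [12] states that a real function additive up to a bounded error is at bounded distance from an additive function. Apply it to the monotone function $s\mapsto\log h(\exp s)$. The additive function is locally bounded and hence linear. Thus $h(x)\asymp x^\lambda$, and $h(u)\le u$ for $u\le1$ gives $\lambda\ge1$.

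Now take the θ-segment from $y\mathbf1$ to $\mathbf1$, where $y<1$. By (23), $\gamma_{s,i}^\lambda\asymp y^\lambda+s$ for every $i$. Let $y^\lambda=R^{-l}$ with $l\ge2$, and put $s_0=0$ and $s_j=R^{j-l}$ for $1\le j\le l$. If the fixed number $R$ is large enough, each coordinate grows from $s_{j-1}$ to $s_j$ by a factor between $2$ and a constant. Hence $J(\gamma_{s_{j-1}},\gamma_{s_j})\asymp s_j^{1/\lambda}$, and (8) gives

$$\int_{s_{j-1}}^{s_j}G\asymp s_j^{1/\lambda-1}.$$

Sum these estimates in the first two formulas of (8), omitting the last interval for the lower bound on $e(1,y)$. We find

$$e(y,1)\lesssim1,\qquad e(1,y)\asymp\begin{cases}y^{1-\lambda},&\lambda>1,\\ \log(1/y),&\lambda=1.\end{cases}$$

Monotonicity extends these estimates to all small $y$ and gives $e(y,1)\gtrsim1$. These are the orders of growth of (2). Hence $D_f\asymp D_{1-2\lambda}$. ∎

*Corollary 2:* Let $D[\mu:\nu]=\sum d_0(\mu_i,\nu_i)$, where $d_0$ is flat on $\mathcal M_1$. If (1) holds with one constant for all Markov maps and all positive measures, then $D\asymp D_\alpha$ for some $\alpha$, uniformly in the alphabet.

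*Proof:* Splitting a letter into $k$ equal parts and merging them again gives $d_0(kx,ky)\asymp kd_0(x,y)$, uniformly in $k$. The relation extends to rational $k$, and by continuity to all $k>0$. Hence $d_0\asymp e$, where $e(x,y)=Md_0(x/M,y/M)$ and $M=\max(x,y)$. This $e$ has the properties used in the proof of Theorem 2, which we apply with $n=1$. ∎

### B. The Cost of Normalization

By Theorem 1, an α-divergence with $|\alpha|>1$ cannot be flattened uniformly over the probability simplices. The loss can be computed exactly.

*Theorem 3:* Let $|\alpha|\ge1$ and $n\ge2$. The least $\kappa$ for which some flat $D$ on $\mathcal P_n$ satisfies $D_\alpha\le D\le\kappa D_\alpha$ is

$$\kappa=n^{(|\alpha|-1)/2}.$$

*Proof:* The case $|\alpha|=1$ is immediate. By duality, assume $\lambda>1$. With $q^{i,y}$ as in Section V-B,

$$\lambda(\lambda-1)y^{\lambda-1}D_\alpha[p:q^{i,y}]\to p_i^\lambda\qquad(y\to0).$$

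Lemma 4 gives functions $A_i$, affine in $\theta$, with $p_i^\lambda\le A_i(p)\le\kappa p_i^\lambda$. Let $\bar p$ be the equally weighted centroid of points $v^i$ with $(v^i_i)^\lambda\ge1-\varepsilon$. Then $\kappa\bar p_i^\lambda\ge(1-\varepsilon)/n$ for every $i$. Some $\bar p_i$ is at most $1/n$, so letting $\varepsilon\to0$ gives $\kappa\ge n^{\lambda-1}$.

The bound is attained by the escort construction of Ohara, Matsuzoe, and Amari [13]. Put

$$Z(p)=\sum p_i^\lambda,\qquad\theta_i=\frac{p_i^\lambda}{Z(p)},\qquad\psi(\theta)=-\frac{(\sum\theta_i^{1/\lambda})^\lambda}{\lambda(\lambda-1)}.$$

The range of $\theta$ is the open simplex. The dual coordinates are $-p_i^{1-\lambda}/\{\lambda(\lambda-1)\}$, modulo a common additive constant. They fill the dual space, since $\sum(c-z_i)^{1/(1-\lambda)}=1$ has a solution $c>\max z_i$ for every $z$.

Substitution in (4) gives $D[p:q]=D_\alpha[p:q]/Z(p)$, which also shows that the Hessian is positive definite on the simplex. Since $n^{1-\lambda}\le Z\le1$, the proof is complete. ∎

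## VII. Concluding Remarks

Dual flatness and approximate monotonicity leave three types of divergence on the probability simplices. Amari [1] conjectured that every information monotone divergence is a function of an f-divergence. This is false in general; see [5]. Theorem 1 shows that every flat family satisfying even the weaker condition (1) is within constant factors of one of three f-divergences.

The constants in Theorem 1 may depend on the family, and we do not claim that they are bounded in terms of $C$ alone. In $\mathcal M_n$, some hypothesis beyond flatness and monotonicity is necessary, because Markov maps preserve total mass. For example, $D[sp:tq]=\mathrm{KL}[p:q]+\log^2(s/t)$ has both properties and is comparable to no α-divergence.

A natural next question is whether the quantum relative entropy and its dual are, up to constant factors, the only unbounded flat divergences of density matrices that satisfy (1) for all quantum channels.

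## Appendix: Proof of Lemma 2

By Section III-B, we can choose $\delta_0$ so that $D[P:Q]\le C\delta_0$ implies $\|P-Q\|_1\le1/100$. Assume $p\ne q$, and put $L=Nm$. The integer $K>m$ will be taken large.

### A. The Martingale

The alphabet consists of pairs $(i,\xi)$, where $i\in\{1,\dots,N\}$ names a *block* and $\xi\in\{1,\dots,n\}^{2K}$. For a list $S=(S_1,\dots,S_N)$ of subsets of $\{1,\dots,2K\}$, put

$$P_S(i,\xi)=\frac1N\prod_{k\in S_i}p(\xi_k)\prod_{k\notin S_i}q(\xi_k).$$

Give the coordinates of each block an independent uniformly random order, and let $S^0_i$ consist of the first $K$. Independently, choose a uniformly random word of length $L$ in which each block name occurs $m$ times. Read this word, adding at each step the next coordinate of the named block. The resulting lists $S^0,\dots,S^L$ form a Markov chain.

Let $Q_j$ be the centroid of $P_{S^L}$ conditional on $S^j$. It is a function of $S^j$ alone, and $\theta(Q_j)$ is a martingale.

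The pair $(P_{S^L},P_{S^j})$ is a degradation of $(p^{\otimes m},q^{\otimes m})$. To see this, choose a block, copy the input into its at most $m$ differing coordinates, and sample the remaining coordinates. Thus $D[P_{S^L}:P_{S^j}]\le C\Delta$. By (6), both $D[Q_j:P_{S^j}]$ and $E\,D[Q_L:Q_0]$ are at most $C\Delta$. With (7), this gives

$$\|Q_j-P_{S^j}\|_1\le\frac1{100},\qquad\sum_{j<L}E\,D[Q_{j+1}:Q_j]\le C\Delta. \tag{24}$$

At least $L/3$ indices satisfy $L/3-1\le j\le2L/3$. Choose one for which the expectation is at most $3C\Delta/L$. Write $S,Q$ for $S^j,Q_j$ and $S',Q'$ for $S^{j+1},Q_{j+1}$. With probability at least $3/4$,

$$D[Q':Q]\le12C\Delta/L. \tag{25}$$

Let $(i,k)$ be the block and coordinate added at this step. The construction has two properties.

1. Given $S$, each block has probability at most $m/(L-j)\le3/N$ of being $i$. Given also $i$, the coordinate $k$ is uniform outside $S_i$.
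2. Given $S'$, each block has probability at most $m/(j+1)\le3/N$ of being $i$. Given also $i$, the coordinate $k$ is uniform in $S'_i$.

In both cases there are at least $K-m$ possible coordinates.

### B. Truncation

Put $\phi=Q/P_S$ and $\phi'=Q'/P_{S'}$. For a nonrandom $R\ge2$, define

$$\mu=Q\,1\{\phi\le R\},\qquad\mu'=Q'\,1\{\phi'\le R\}.$$

Where $\phi>2$, replacing $Q$ by zero decreases its distance from $P_S$, and likewise for $Q'$. Hence $\|\mu-P_S\|_1$ and $\|\mu'-P_{S'}\|_1$ are at most $1/100$.

Let $2t$ and $2s$ be the masses of block $i$ under $\mu$ and $\mu'$. Properties 1 and 2 give $E|2Nt-1|\le3/100$ and $E|2Ns-1|\le3/100$. Thus, with probability at least $0.88$,

$$s,t\in\Bigl[\frac1{4N},\frac3{4N}\Bigr]. \tag{26}$$

The same properties, with (3) applied within block $i$, give for each letter $z$

$$E|\mu(i,\xi_k=z)-2tq(z)|+E|\mu'(i,\xi_k=z)-2sp(z)|\le\frac{2R}{\sqrt{K-m}}. \tag{27}$$

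A Markov map must treat $Q$ and $Q'$ in the same way. We therefore restrict both to the common set $W=\{\phi\le R,\ \phi'\le R\}$.

Put $\rho=\max_z\max\{p(z)/q(z),q(z)/p(z)\}$. Since $P_S\le\rho P_{S'}$ and $P_{S'}(\phi'>R)\le1/R$,

$$\mu(W^c)\le Q(\sqrt R<\phi\le R)+\sqrt R\,P_S(\phi'>R)\le Q(\sqrt R<\phi\le R)+\frac\rho{\sqrt R}.$$

The corresponding bound holds for $\mu'$.

Fix an integer $M\ge2$, and consider the thresholds $R=M^{2^l}$ for $l=1,\dots,M$. Their intervals $(\sqrt R,R]$ are disjoint. One of these thresholds therefore satisfies

$$E\{\mu(W^c)+\mu'(W^c)\}\le\frac{2+2\rho}M. \tag{28}$$

Choose first $M$ and then $K$ large. Since $R\le M^{2^M}$, the expectations in (27) and (28) become arbitrarily small. The events (25) and (26) hold together with probability at least $0.63$. Hence there are realizations satisfying both for which all the errors in (27) and (28) are arbitrarily small.

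### C. Recovery of the Pair

For such a realization, define a Markov map as follows. A point of $W$ in block $i$ is sent to its letter $\xi_k$ with probability $1/2$. All remaining mass is sent to an extra letter.

The image of $(Q',Q)$ is arbitrarily close to $((sp,1-s),(tq,1-t))$. By (1) and (25), its divergence is at most $12C^2\Delta/L$. The pairs allowed by (26) form a compact subset of $\mathcal P_{n+1}\times\mathcal P_{n+1}$. Letting the errors tend to zero along a subsequence on which $s$ and $t$ converge proves (12). ∎

## References

[1] S. Amari, "α-divergence is unique, belonging to both f-divergence and Bregman divergence classes," *IEEE Trans. Inf. Theory*, vol. 55, no. 11, pp. 4925–4931, 2009.

[2] I. Csiszár, "Why least squares and maximum entropy? An axiomatic approach to inference for linear inverse problems," *Ann. Statist.*, vol. 19, pp. 2032–2066, 1991.

[3] N. N. Chentsov, *Statistical Decision Rules and Optimal Inference*. Providence, RI: Amer. Math. Soc., 1982.

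[4] S. Amari and H. Nagaoka, *Methods of Information Geometry*. New York: Oxford Univ. Press, 2000.

[5] J. Jiao, T. A. Courtade, A. No, K. Venkat, and T. Weissman, "Information measures: The curious case of the binary alphabet," *IEEE Trans. Inf. Theory*, vol. 60, no. 12, pp. 7616–7626, 2014.

[6] X. Mu, L. Pomatto, P. Strack, and O. Tamuz, "From Blackwell dominance in large samples to Rényi divergences and back again," *Econometrica*, vol. 89, pp. 475–506, 2021.

[7] R. Cruz, F. P. Calmon, and Q. Yu, "A complete characterization of tensorizable f-divergences," arXiv:2608.28556, 2026.

[8] M. R. Ackermann, J. Blömer, and C. Sohler, "Clustering for metric and nonmetric distance measures," *ACM Trans. Algorithms*, vol. 6, no. 4, art. 59, 2010.

[9] A. Eskenazis, M. Mendel, and A. Naor, "Nonpositive curvature is not coarsely universal," *Invent. Math.*, vol. 217, pp. 833–886, 2019.

[10] D. Blackwell, "Equivalent comparisons of experiments," *Ann. Math. Statist.*, vol. 24, pp. 265–272, 1953.

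[11] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh, "Clustering with Bregman divergences," *J. Mach. Learn. Res.*, vol. 6, pp. 1705–1749, 2005.

[12] D. H. Hyers, "On the stability of the linear functional equation," *Proc. Nat. Acad. Sci. USA*, vol. 27, pp. 222–224, 1941.

[13] A. Ohara, H. Matsuzoe, and S. Amari, "A dually flat structure on the space of escort distributions," *J. Phys.: Conf. Ser.*, vol. 201, art. 012012, 2010.
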